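# Maximum Weighted Average Subsets by Ordinary Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

From $n$ real values with positive weights, we want to drop $k<n$ so that the weighted average of the rest is as large as possible. Eppstein and Hirschberg showed, using $\epsilon$-cuttings, that this can be done deterministically with $O(n)$ arithmetic operations and comparisons, independent of $k$. We give a short proof of their theorem. The algorithm is a single loop whose only subroutine is ordinary linear time selection, and it needs no general position assumption.

## 1 Introduction

A teacher who promises to ignore $k$ of a student's $n$ assignments has to decide which ones. If the assignments are worth different numbers of points, dropping the lowest percentages need not give the best grade [4, 5].

Formally, the input consists of scores $\langle v_i,w_i\rangle$ for $1\le i\le n$, with $v_i$ real and $w_i>0$, and an integer $0\le k<n$. We seek a set $T$ of $n-k$ indices maximizing

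$$A(T)=\frac{\sum_{i\in T}v_i}{\sum_{i\in T}w_i}.$$

Arithmetic operations and comparisons take unit time. The main theorem of Eppstein and Hirschberg [4, Theorem 4 of the report] is that this problem can be solved deterministically in time $O(n)$. They view the scores as lines, and search for the optimal average while eliminating lines whose fate is settled. To find such lines deterministically, they call on Matoušek's construction of $\epsilon$-cuttings [8].

Two other known methods offer routes to the same bound. Ogryczak and Tamir [11] express the sum of the $r$ largest of the numbers $a_i$ as $\min_y\,(ry+\sum_i\max\{0,a_i-y\})$. This turns our problem into a convex one in two variables, suited to the multidimensional search of Dyer and Megiddo [3, 9, 10] as used by Zemel [12]. That is the simplest earlier route we know. It needs the extra variable, a search in the plane, and a procedure that solves the problem on a slanted line and decides which side contains the optimum.

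The method closest to ours is the ham-sandwich algorithm of Lo, Matoušek, and Steiger [6]. They find a vertical slab containing a small fraction of all crossings, and then eliminate lines using their ranks at the two walls of the slab. The elimination is elementary, but finding the slab takes a separate algorithm for approximate selection among quadratically many crossings [7].

We show that the elimination step can itself tell us where to cut the slab. Take the lowest quarter of the lines at each wall, or the highest quarter if most lines are to be kept. The lines common to the two quarters can be eliminated. The others form two groups, in which every line of one crosses every line of the other. The median crossing of an *arbitrary* matching between the groups is then an approximate median of all these crossings. So each iteration disposes of many lines or many crossings, with no cuttings, no second variable, and no inner search.

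Several ingredients are borrowed. The feasibility test is classical in fractional programming [2], and it is used in [4], as is the collapsing of kept scores into their sum. Elimination by ranks at the walls, and the observation that it can fail only when there are many crossings, are adapted from [6]. Testing the median crossing of paired lines comes from Dyer and Megiddo [3, 9]. What is new, to our knowledge, is the choice of which lines to pair and the resulting analysis.

The only result we use without proof is the selection theorem of Blum et al. [1]: given $N$ elements of a totally ordered set and a rank $r$, one can find the $r$th smallest, and hence the $r$ smallest or largest, deterministically in time $O(N)$. Some form of this is unavoidable, since for equal weights our problem is to select the $n-k$ largest values.

First, in Section 2, we recall the feasibility test. Second, in Section 3, we prove the fact about matchings. Finally, in Section 4, we give the algorithm and its analysis.

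## 2 Testing a candidate average

Let $t^*$ be the optimal average. Associate with score $i$ the line $f_i(t)=v_i-tw_i$, think of $t$ as time, and put

$$F(t)=\max_{|T|=n-k}\ \sum_{i\in T}f_i(t).$$

Call a set attaining this maximum *best at $t$*. Such a set consists of $n-k$ lines that are highest at time $t$.

**Lemma 1.** *$F(t)$ has the same sign as $t^*-t$. Every set that is best at $t^*$ has average $t^*$.*

**Proof:** We have $\sum_{i\in T}f_i(t)=(A(T)-t)\sum_{i\in T}w_i$, which has the sign of $A(T)-t$. Maximizing over $T$ gives the first claim. In particular a set that is best at $t^*$ has sum zero there, which gives the second. □

## 3 Lines in a slab

Fix an interval $[L,R]$. Two lines with $w_i\ne w_j$ meet at their *crossing time* $(v_i-v_j)/(w_i-w_j)$. We call them a *crossing pair* if this time lies in the open interval $(L,R)$. Shrinking the interval never creates a crossing pair.

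Define the *left order* and the *right order* of the lines by comparing lexicographically the keys

$$(f_i(L),\,f_i(R),\,i)\qquad\text{and}\qquad(f_i(R),\,f_i(L),\,i)$$

respectively. These orders have two properties.

- **(a)** If $i$ is lower than $j$ in both orders, then $f_i\le f_j$ at $L$ and at $R$, and hence throughout $[L,R]$.
- **(b)** If $i$ is lower than $j$ in the left order and higher in the right order, then $f_i(L)<f_j(L)$ and $f_i(R)>f_j(R)$. The inequalities are strict because a tie at either end would make the two orders agree on $i$ and $j$.

In case (b) we say that $i$ *overtakes* $j$. The two lines then form a crossing pair, and $f_i-f_j$ is strictly increasing.

By the median of $d$ numbers we mean the $\lceil d/2\rceil$th smallest. At least $\lceil d/2\rceil$ of the numbers are at most the median, and at least $\lceil d/2\rceil$ are at least the median.

**Lemma 2.** *Let $U$ and $D$ be sets of $d\ge1$ lines each, such that every line of $U$ overtakes every line of $D$. Match $U$ with $D$ arbitrarily, and let $t$ be the median crossing time of the $d$ matched pairs. Then at least $d^2/8$ pairs in $U\times D$ cross at or before $t$, and at least $d^2/8$ cross at or after $t$.*

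**Proof:** A pair $(i,j)\in U\times D$ crosses at or before $t$ iff $f_i(t)\ge f_j(t)$. Take $h=\lceil d/2\rceil$ matched pairs that do so, and number them $(i_1,j_1),\dots,(i_h,j_h)$ with $f_{i_1}(t)\ge\dots\ge f_{i_h}(t)$. Whenever $a\le b$,

$$f_{i_a}(t)\ \ge\ f_{i_b}(t)\ \ge\ f_{j_b}(t).$$

This gives $h(h+1)/2\ge d^2/8$ pairs $(i_a,j_b)$ crossing at or before $t$. For the other claim, reverse every inequality between function values. □

## 4 A deterministic linear time algorithm

We maintain an interval $[L,R]$, a set $K$ of lines that we have decided to keep, and a disjoint set $S$ of undecided lines. All other lines have been dropped. The invariant is:

> $(*)$ We have $t^*\in[L,R]$, and for each $t\in[L,R]$ some set $T$ that is best at $t$ satisfies $K\subseteq T\subseteq K\cup S$.

Write $s=|S|$, and let $m=n-k-|K|$ be the number of lines still to be chosen. By $(*)$, for $t\in[L,R]$ the value $F(t)$ equals $\sum_{i\in K}f_i(t)$ plus the sum of the $m$ largest $f_i(t)$ with $i\in S$. We store the total value and total weight of $K$, so one selection evaluates $F(t)$ in time $O(s+1)$.

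The algorithm appears in Figure 1. Each iteration chooses two sets $P$ and $Q$, settles the lines that lie in both, and uses the lines that lie in only one to shrink the interval.

```
Choose(v, w, n, k):
    S ← {1, ..., n};  K ← ∅
    L ← min v_i/w_i;  R ← max v_i/w_i
    while S ≠ ∅ do
        q ← ⌈|S|/4⌉;  m ← n − k − |K|
        if m ≤ |S|/2 then
            P ← the q lowest lines of S in the left order
            Q ← the q lowest lines of S in the right order
        else
            P ← the q highest lines of S in the left order
            Q ← the q highest lines of S in the right order
            K ← K ∪ (P ∩ Q)
        S ← S − (P ∩ Q)
        if P ≠ Q then
            match P − Q with Q − P arbitrarily
            t ← the median crossing time of the matched pairs
            if F(t) ≥ 0 then L ← t else R ← t
    return K
```

Figure 1. Finding the maximum weighted average by selection.

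Suppose the first branch is taken, and let $i\in P-Q$ and $j\in Q-P$. Then $i$ is lower than $j$ in the left order by the choice of $P$, and higher in the right order by the choice of $Q$. Thus every line of $P-Q$ overtakes every line of $Q-P$. In the second branch the two sets exchange roles. They have equal size, so whenever $P\ne Q$ the time $t$ is well defined, it lies in $(L,R)$, and Lemma 2 applies.

**Lemma 3.** *The algorithm maintains $(*)$.*

**Proof:** Every average $A(T)$ is a convex combination of the ratios $v_i/w_i$, so $(*)$ holds initially. By Lemma 1, the update of $L$ or $R$ preserves it. It remains to check the removal of $P\cap Q$ from $S$, and we may assume that $P\cap Q\ne\emptyset$.

With all variables taken before the removal, let $Z=S-(P\cup Q)$. Since $|P\cup Q|\le 2q-1\le(s+1)/2$, we have $|Z|\ge\lfloor s/2\rfloor$. Fix $t\in[L,R]$ and a set $T$ as in $(*)$.

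If $m\le s/2$, then $T$ contains $m\le|Z|$ lines of $S$. So if $T$ contains some $i\in P\cap Q$, it omits some $j\in Z$. Line $i$ is lower than $j$ in both orders, so by (a), replacing $i$ with $j$ leaves $T$ best at $t$. Repeating this makes $T$ disjoint from $P\cap Q$.

If $m>s/2$, then $T$ omits $s-m\le|Z|$ lines of $S$. So if $T$ omits some $i\in P\cap Q$, it contains some $j\in Z$. Now $j$ is lower than $i$ in both orders, and we may replace $j$ with $i$. Repeating this makes $T$ contain $P\cap Q$.

All exchanges take place within $S$, so in either case the final $T$ satisfies $(*)$ for the new $K$ and $S$. □

To measure progress, let $X$ be the number of unordered crossing pairs in $S$, and define

$$\Phi=s^2+8X.$$

The algorithm never computes this quantity. Since $X\le s^2/2$, we have $s^2\le\Phi\le5s^2$.

**Lemma 4.** *Each iteration decreases $\Phi$ by at least $\Phi/80$.*

**Proof:** Let $c=|P\cap Q|$ and $d=|P-Q|=q-c$. As $s\ge q$, removing $c$ lines decreases $s^2$ by

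$$c(2s-c)\ \ge\ c(2q-c)\ =\ q^2-d^2.$$

No crossing pair is created. If $d>0$, then by Lemma 2 at least $d^2/8$ pairs cease to be crossing pairs, whichever endpoint moves to $t$. So in every case $8X$ decreases by at least $d^2$. The total decrease is at least $q^2\ge s^2/16\ge\Phi/80$. □

**Theorem 1.** *Given $n$ scores with real values and positive weights, and any integer $0\le k<n$, the algorithm of Figure 1 finds a set of $n-k$ scores with maximum weighted average. It is deterministic and takes $O(n)$ unit-cost operations in the worst case, with a constant independent of $k$.*

**Proof:** An iteration consists of at most four selections (for $P$, $Q$, $t$, and $F(t)$) and a constant number of scans of $S$, so it takes time $O(s)$. Initially $\Phi\le5n^2$. By Lemma 4, after $r$ iterations

$$s\ \le\ \sqrt{\Phi}\ \le\ \sqrt5\,n\,(79/80)^{r/2}.$$

Hence the loop ends, and summing this geometric series bounds the total time by $O(n)$.

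At the end $S$ is empty, so $(*)$ with $t=t^*$ says that $K$ is best at $t^*$. Therefore $|K|=n-k$, and $A(K)=t^*$ by Lemma 1. □

By Lemma 1, $A(K)$ is also the unique root of $F$. So the algorithm solves the parametric form of the problem in [4] as well: for $n$ strictly decreasing linear functions, it finds in time $O(n)$ the moment at which the $n-k$ largest sum to zero. We have not tried to optimize the constants, and make no claim about speed in practice.
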